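# Sharp Density Criteria for the Stable Identification of Linear Time-Varying Systems with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a linear time-varying system with a possibly infinite set of delay-Doppler shifts from its response to one probing signal. Worst-case stable identification is known to break down at Beurling density $1/2$. We determine the critical density for arbitrary supports and random weights, assuming that the normalized weights have bounded probability densities and exponential tails. For $N$ outputs with a common support, it equals $2N/(2N+s)$. Here $s=0$, $1$, or $2$ according as the shifts range over a lattice, over equispaced parallel lines, or over the plane. For one output on a lattice, the critical density thus doubles from $1/2$ to $1$.

Under a uniform density bound below the critical value, a Gaussian probing signal almost surely satisfies a Lipschitz estimate against all competing systems that obey the same bound. The Lipschitz constant is random, depends on the location, and has log-normal tails. No separation is assumed, and errors inside a cluster are weighted by the distances within it. Above the critical value, sufficiently rich classes admit no such estimate for any square-integrable probing signal.

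## I. Introduction

The question of how many degrees of freedom of a linear time-varying (LTV) system can be read off from one input-output pair goes back to Kailath [1] and Bello [2]. In radar and wireless communication, the system is commonly modeled as a superposition of point scatterers,

$$
(\mathcal Hx)(t)=\sum_k c_k\,x(t-\tau_k)\,e^{-2\pi i\nu_kt}. \tag{1}
$$

The delays $\tau_k$, the Doppler shifts $\nu_k$, and the weights $c_k$ are unknown, and there may be infinitely many of them. We allow $c_k\in\mathbb C^N$, which describes $N$ receivers that see the same scatterers. The classical problem is $N=1$.

Aubel and Bölcskei [3] considered shifts on a lattice and found the critical upper Beurling density for stable identification to be $1/2$. Vlačić, Aubel, and Bölcskei [4] obtained the same value for separated supports without a lattice. Both are worst-case results: above density $1/2$, *some* pairs of systems cannot be stably told apart. They do not say how dense a *typical* system may be.

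*Contributions:* We answer this question for arbitrary supports and random weights as in Definition 2, which includes Rayleigh and Rician fading. Let $s$ be the number of continuous parameters in one delay-Doppler pair. The critical density for almost sure stable identification is then $2N/(2N+s)$.

| Admissible shifts | Worst case | Almost surely, $N=1$ | Almost surely, general $N$ |
|---|---|---|---|
| Lattice, as in [3] ($s=0$) | $1/2$ | $1$ | $1$ |
| Gridded delays, free Doppler shifts ($s=1$) | $1/2$ | $2/3$ | $2N/(2N+1)$ |
| Whole plane, as in [4] ($s=2$) | $1/2$ | $1/2$ | $N/(N+1)$ |

The density bound is imposed uniformly on the true system and on its competitors, and the competitors may depend on the random weights. The stability constant is random and local, with all moments bounded uniformly in the location. The converse covers all probing signals in $L^2(\mathbb R)$. For uniqueness alone, an asymptotic density bound suffices, so Poisson scatterer fields are included.

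The proof does not use interpolation theorems. If two systems respond alike to a Gaussian, a weighted Cauchy transform of their difference decays like a Gaussian. By Jensen's formula, its zeros then fall short of its poles by density one. Below the critical density, the zeros and the unknown poles carry too few parameters to reproduce random residues.

*Relation to prior work:* The closest result is [4, Thms. 1 and 2], which we discuss in Section III. Like [3], it builds on interpolation in the Bargmann-Fock space [5] and follows Donoho's approach to super-resolution [6]. Our method also gives the worst-case result without separation. The $\ell^2$ form of that statement is close to the dual of Ostrovsky's interpolation theorem for non-separated sequences [7]. The main new results are therefore the almost sure statement and its converse.

Heckel and Bölcskei [8] identify almost all operators whose compactly supported spreading function occupies cells of total area less than $1$. They use linear independence of the restrictions of the spreading function to the cells, which is not available when each scatterer carries one number. The ratio $2N/(2N+s)$ is the parameter count known for finite sensor arrays from Wax and Ziskind [9] and Hochwald and Nehorai [10]. Related thresholds for noise sensitivity in compressed sensing are due to Wu and Verdú [11]. Those works concern finite measurement vectors. Here there are infinitely many unknowns, and uncountably many competing supports even on a lattice. Cauchy transforms and Jensen's formula are classical tools; see [12], [13] for related complex-analytic work on Gaussian Gabor series.

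*Notation:* We identify $(\tau,\nu)$ with $\lambda=\tau-i\nu\in\mathbb C$ and set

$$
(\mathcal W_\lambda x)(t)\triangleq e^{\pi i\tau\nu}e^{-2\pi i\nu t}x(t-\tau),\qquad g(t)\triangleq2^{1/4}e^{-\pi t^2}.
$$

The additional phase relative to (1) is absorbed in the weights. $B(z,r)$ is the closed disc with center $z$ and radius $r$, and $|\cdot|$ is the Euclidean norm. A set is $\sigma$-separated if distinct points of it are at distance at least $\sigma$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $N,G,\alpha,D,b$ introduced below, unless indicated otherwise.

## II. Problem formulation

Let $G\subseteq\mathbb C$ be the image of $\mathbb Z^2$, $\mathbb Z\times\mathbb R$, or $\mathbb R^2$ under an invertible real-linear map, and let $s=0$, $1$, or $2$, respectively. We write $\rho_G$ for the density of $G$ if $s=0$, and put $\rho_G=\infty$ otherwise.

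A *system* is a measure $\mu=\sum_\lambda\mu_\lambda\delta_\lambda$ with locally finite support and weights $\mu_\lambda\in\mathbb C^N$, such that $\sum_\lambda|\mu_\lambda|(1+|\lambda|)^{-m}<\infty$ for some $m$. Its response is

$$
\mathcal H_\mu x\triangleq\sum_\lambda\mu_\lambda\mathcal W_\lambda x .
$$

This is a tempered distribution if $x$ is a Schwartz function. For other $x\in L^2(\mathbb R)$, we apply the definitions below to finitely supported systems only. This makes our converse stronger.

We measure the size at $\lambda$ of a difference $\eta=\mu-\mu'$ by

$$
e_\lambda(\eta)\triangleq|\eta_\lambda|\prod_{w\in\operatorname{supp}\eta\setminus\{\lambda\}}\min\{1,|\lambda-w|\}.
$$

The stability estimates we seek have the form

$$
\sum_{\lambda}\frac{e_\lambda(\mu-\mu')^2}{K(\lambda)^2}\le\|\mathcal H_\mu x-\mathcal H_{\mu'}x\|_{L^2}^2, \tag{2}
$$

where the right-hand side is $\infty$ if the difference is not in $L^2$.

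**Definition 1 (Stable identifiability).** A set $\mathscr H$ of systems is *identifiable* by $x$ if (2) holds for all $\mu,\mu'\in\mathscr H$ with a single constant $K$.

**Definition 2 (Random system).** A *random system with parameter $b\ge1$* is a measure $\mu=\sum_{\lambda\in\Lambda}a_\lambda\xi_\lambda\delta_\lambda$ with the following properties.

- The locally finite set $\Lambda$ and the nonzero numbers $a_\lambda$ are deterministic, and $\sum_\lambda|a_\lambda|(1+|\lambda|)^{-m}<\infty$ for some $m$.
- The random vectors $\xi_\lambda\in\mathbb C^N$ satisfy $\mathbb E\,e^{|\xi_\lambda|/b}\le b$.
- For every finite $I\subseteq\Lambda$, the vector $(\xi_\lambda)_{\lambda\in I}$ has a probability density bounded by $b^{\#I}$.

Such a $\mu$ is almost surely a system with support $\Lambda$. The profile $(a_\lambda)$ may be summable, as in [3], or constant.

**Definition 3 (Almost sure stable identifiability).** A set $\mathscr H$ is *almost surely identifiable* by $x$ if for every $b$ there is a function $\psi$, with $\psi(T)\to0$ as $T\to\infty$, such that the following holds. Every random system $\mu\in\mathscr H$ with parameter $b$ admits a random function $K:\mathbb C\to[1,\infty)$ such that

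- $\mathbb P(K(z)>T)\le\psi(T)$ for all $z$ and $T$, and
- with probability one, (2) holds for all $\mu'\in\mathscr H$ simultaneously.

The next result relates $e_\lambda$ to the error measures of [3] and [4], and shows that the product in its definition is needed.

**Proposition 1.** *Let $\eta=\mu-\mu'$.*

*i) If both supports lie in a fixed lattice $G$, then $c|\eta_\lambda|\le e_\lambda(\eta)\le|\eta_\lambda|$.*

*ii) Let both supports be $\sigma$-separated, and let $\mathrm{ms}$ be the infimum of the nonzero distances between a point of one and a point of the other. Then $e_\lambda(\eta)\ge c_\sigma\min\{1,\mathrm{ms}\}\,|\eta_\lambda|$.*

*iii) Any $m$ distinct points of $B(0,1/2)$ support a system $\eta$ with $e_w(\eta)\ge1$ at each of them and $\|\mathcal H_\eta g\|_{L^2}\le2^me^{\pi/2}$.*

*Proof.* In i) and ii), only boundedly many factors of the product differ from $1$. In i), each factor is bounded below. In ii), at most one factor is smaller than $\min\{1,\sigma/2\}$, and that factor is at least $\min\{1,\mathrm{ms}\}$.

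For iii), take $\eta_w=e^{\pi|w|^2/2}/\prod_{w'\ne w}(w-w')$, multiplied by a fixed unit vector. Then $\mathcal H_\eta g$ is a divided difference of the entire $L^2$-valued function $w\mapsto e^{\pi|w|^2/2}\mathcal W_wg$. Cauchy's formula on the unit circle gives the bound. ∎

On a lattice, Definition 1 is thus the lower bound in the definition of [3]. The upper bound required there is automatic for $x=g$.

## III. Main result

**Definition 4 (Classes of bounded density).** Let $\alpha>0$ and $D\ge1$. A set $\Lambda$ is *sparse at $z$* if

$$
\#(\Lambda\cap B(z,t))\le\alpha\pi t^2+D\qquad\text{for all }t>0.
$$

We write $\mathscr H_{\alpha,D}(G)$ for the set of systems whose support lies in $G$ and is sparse at every $z\in\mathbb C$.

A family of supports has upper Beurling class density [4, Def. 2] less than $\alpha_0$ exactly when it satisfies this bound for some $\alpha<\alpha_0$ and some $D$. Uniformity over the class is needed, also in the setting of [3]. Indeed, every finite set has density zero, and a uniform estimate for all finite subsets of a lattice would extend to the whole lattice.

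For two systems $\mu,\mu'$, define the matched filter output of their difference and its local maximum by

$$
Y(z)\triangleq\langle\mathcal H_\mu g-\mathcal H_{\mu'}g,\mathcal W_zg\rangle\in\mathbb C^N,\qquad Y^*(z)\triangleq\sup_{w\in\mathbb C}e^{-|w-z|/2}|Y(w)|.
$$

**Theorem 1 (Density criteria).** *Let $\alpha^*\triangleq2N/(2N+s)$.*

*a) If $\alpha<1/2$, then $\mathscr H_{\alpha,D}(G)$ is identifiable by $g$.*

*b) If $\alpha<\alpha^*$, then $\mathscr H_{\alpha,D}(G)$ is almost surely identifiable by $g$, with*

$$
\mathbb P(K(z)>T)\le Ce^{-c(\log T)^2},\qquad z\in\mathbb C,\ T\ge1. \tag{3}
$$

*c) If $\alpha>\alpha^*$, $\rho_G>1$, and $D$ is sufficiently large in terms of $N,G,\alpha$, then $\mathscr H_{\alpha,D}(G)$ is not almost surely identifiable by any $x\in L^2(\mathbb R)$. The same holds for its subset of finitely supported systems.*

*In a) and b), the same $K$ also satisfies the local estimate*

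$$
e_\lambda(\mu-\mu')\le K(\lambda)\,Y^*(\lambda),\qquad\lambda\in\mathbb C, \tag{4}
$$

*and, for every $0<p\le\infty$,*

$$
\big\|\big(e_\lambda(\mu-\mu')/K(\lambda)\big)_\lambda\big\|_{\ell^p}\le C_p\|Y\|_{L^p(\mathbb C)}. \tag{5}
$$

For $N=1$ and $s=0$, Statement b) reaches every density below $1$, which is the limit even when the support is known. The constants in (3) depend neither on the support nor on the profile $(a_\lambda)$. We do not treat the boundary values $\alpha=1/2$ in a) and $\alpha=\alpha^*$ in b).

The nearest earlier result is [4, Thm. 1]. For $N=1$, $1<p<\infty$, and a class of $\sigma$-separated supports of class density less than $1/2$, it states that

$$
\min\{1,\mathrm{ms}\}\,\|\mu-\mu'\|_{\ell^p}\le C\|Y\|_{L^p},
$$

with $C$ depending on the class and on $p$. By Proposition 1, this follows from (5) in case a). Unlike this bound, (4) and (5) remain informative when $\mathrm{ms}=0$. The converses in [3] and [4] exclude a *constant* $K$ above density $1/2$. Statement b) shows that up to density $\alpha^*$, the ill-conditioning they detect is rare.

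## IV. Proof of Theorem 1

### A. Preparatory material

Fix a system $\eta=\mu-\mu'$ with support $S$. A Gaussian integral gives

$$
k(w,z)\triangleq\langle\mathcal W_wg,\mathcal W_zg\rangle=e^{\pi w\bar z-\pi|w|^2/2-\pi|z|^2/2},\qquad|k(w,z)|=e^{-\pi|w-z|^2/2},
$$

so that $Y(z)=\sum_w\eta_wk(w,z)$. For $\zeta\in\mathbb C$, define

$$
M_\zeta(z)\triangleq\sum_{w\in S}\frac{\eta_wk(w,\zeta)}{z-w},\qquad\Pi(z)\triangleq\prod_{w\in S}\min\{1,|z-w|\},
$$

$$
\Phi_\zeta(z)\triangleq|M_\zeta(z)|\,\Pi(z),\qquad F(z)\triangleq\Phi_z(z).
$$

The function $M_\zeta$ is meromorphic, with simple poles exactly at the points of $S$. The factor $\Pi$ cancels these poles, so $\Phi_\zeta$ and $F$ extend continuously to $\mathbb C$. We have

$$
F(\lambda)=e_\lambda(\eta)\quad(\lambda\in S),\qquad F(z)\le\sum_w|\eta_w|e^{-\pi|z-w|^2/2}. \tag{6}
$$

In particular, $F$ grows at most polynomially.

**Lemma 1.** *For all $z,\zeta\in\mathbb C$,*

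$$
\big|\Phi_\zeta(z)-e^{-\pi|z-\zeta|^2/2}F(z)\big|\le3\max_{B(\zeta,|z-\zeta|)}|Y|.
$$

*Proof.* By continuity, we may assume $z\notin S$. With $v=z-\zeta$,

$$
\frac1{z-w}=\frac{e^{\pi\bar v(w-z)}}{z-w}+\pi\bar v\int_0^1e^{\pi u\bar v(w-z)}\,du.
$$

Moreover, $k(w,\zeta)e^{\pi u\bar v(w-z)}=\omega_u\,k(w,\zeta+uv)$, where

$$
\omega_u=e^{\pi|\zeta+uv|^2/2-\pi|\zeta|^2/2-\pi u\bar vz},\qquad|\omega_u|=e^{-\pi(u-u^2/2)|v|^2}.
$$

Multiplying the first identity by $\eta_wk(w,\zeta)$ and summing over $w$ yields

$$
M_\zeta(z)=\omega_1M_z(z)+\pi\bar v\int_0^1\omega_uY(\zeta+uv)\,du.
$$

Since $u-u^2/2\ge u/2$, we have $\pi|v|\int_0^1|\omega_u|\,du\le\min\{\pi|v|,2/|v|\}\le3$. It remains to multiply by $\Pi(z)\le1$. ∎

Let $\beta\in(0,1)$ be a parameter, to be chosen later. We say that $M_\zeta$ *decays at $(z_0,r)$* if $\Phi_\zeta(z_0)>0$ and

$$
\max_{|z-z_0|=r}\Phi_\zeta(z)\le e^{-(1-\beta)\pi r^2/2}\,\Phi_\zeta(z_0).
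$$

The next lemma reduces stability to ruling out decay.

**Lemma 2.** *There is $r_0=r_0(\beta)\ge2$ with the following property. Suppose that for every $\zeta\in\mathbb Z+i\mathbb Z$ there is $r_\zeta\ge r_0$ such that $M_\zeta$ does not decay at $(z_0,r_\zeta)$ for any $z_0\in B(\zeta,1)$. Then, for all $z\in\mathbb C$,*

$$
F(z)\le K_0(z)Y^*(z),\qquad K_0(z)\triangleq\sup_{\zeta\in\mathbb Z+i\mathbb Z}e^{4r_\zeta^2-|\zeta-z|/2},
$$

*provided that $K_0(z)$ is finite.*

*Proof.* Fix $z$. The function $w\mapsto F(w)e^{-|w-z|}$ attains its maximum at some $z_0$, and we may assume $F(z_0)>0$. Then $F(w)\le e^{|w-z_0|}F(z_0)$ for all $w$. Choose $\zeta\in\mathbb Z+i\mathbb Z$ with $|z_0-\zeta|\le1$, and put $r=r_\zeta$. We claim that

$$
F(z_0)\le e^{\pi r^2}\max_{B(\zeta,r+1)}|Y|. \tag{7}
$$

Suppose not. Then Lemma 1 gives

$$
\Phi_\zeta(z_0)\ge(e^{-\pi/2}-3e^{-\pi r^2})F(z_0)\ge F(z_0)/5
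$$

and, for $|w-z_0|=r$,

$$
\Phi_\zeta(w)\le\big(e^{r-\pi(r-1)^2/2}+3e^{-\pi r^2}\big)F(z_0).
$$

For $r_0$ large, this means that $M_\zeta$ decays at $(z_0,r)$, contrary to the hypothesis. Hence (7) holds, and

$$
F(z)\le e^{-|z_0-z|}F(z_0)\le e^{1-|\zeta-z|}\,e^{\pi r^2}\,e^{(|\zeta-z|+r+1)/2}\,Y^*(z).
$$

Finally, $1+\pi r^2+(r+1)/2\le4r^2$ for $r\ge2$. ∎

For $\mu,\mu'\in\mathscr H_{\alpha,D}(G)$, the conclusion of Lemma 2 implies (2), (4), and (5) with $K=CK_0$. Indeed, (4) follows from (6). Since $e^{\pi|z|^2/2}\overline{Y(z)}$ is entire, the standard sub-mean-value estimate $|Y(w)|^p\le C_p\int_{B(w,1)}|Y|^p$ holds for $0<p<\infty$. Therefore

$$
Y^*(\lambda)^p\le C_p\int_{\mathbb C}e^{-p|w-\lambda|/2}|Y(w)|^p\,dw.
$$

The set $S$ has boundedly many points in each unit disc, so summing over $\lambda\in S$ gives (5). The case $p=\infty$ is immediate. The case $p=2$ gives (2), because $\|Y\|_{L^2}=\|\mathcal H_\eta g\|_{L^2}$.

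Next we show that a decaying function has few zeros.

**Lemma 3.** *Let $\alpha<1$ and $r\ge2$. Suppose that $M_\zeta$ decays at $(z_0,r)$, and that the supports of $\mu$ and $\mu'$ are sparse at $z_0$. Put*

$$
U(z)\triangleq M_\zeta(z)\prod_{w\in S\cap B(z_0,r+1)}(z-w).
$$

*Let $j_0$ index a coordinate of $U(z_0)$ of largest modulus. Define linear forms on $\mathbb C^N$ by $\ell_{j_0}(v)=v_{j_0}$ and $\ell_j(v)=v_{j_0}+v_j/2$ for $j\ne j_0$. Let $m_j(t)$ be the number of zeros of $U_j\triangleq\ell_j(U)$ in $B(z_0,t)$, counted with multiplicity, and let $n_S(t)\triangleq\#(S\cap B(z_0,t))$. Then, for every $j$,*

$$
\int_0^r\frac{m_j(t)}t\,dt\le\int_1^r\frac{n_S(t)}t\,dt-(1-\beta)\frac{\pi r^2}2+Cr, \tag{8}
$$

$$
\max_{B(z_0,r)}|U_j|\le e^{Cr^2\log r}\,|U_j(z_0)|. \tag{9}
$$

*Proof.* On $B(z_0,r)$, the function $U$ is holomorphic and

$$
|U(z)|=\Phi_\zeta(z)\prod_{w\in S\cap B(z_0,r+1)}\max\{1,|z-w|\}.
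$$

We also have $|U_j|\le2|U|$, $|U_j(z_0)|\ge|U(z_0)|/(2\sqrt N)>0$, and $n_S(t)\le2\pi t^2+2D$. Together with the maximum principle, this gives (9).

The quantity $\log\max\{1,|z-w|\}$ is the mean of $\log|z-w'|$ over the circle $|w'-w|=1$. For $w\in B(z_0,r+1)$, its mean over $|z-z_0|=r$ is therefore at most $\log(r+2)$. Jensen's formula bounds the left-hand side of (8) by

$$
C-(1-\beta)\frac{\pi r^2}2+\sum_{w\in S\cap B(z_0,r+1)}\log\frac{r+2}{\max\{1,|w-z_0|\}}.
$$

The sum is at most $\int_1^{r+2}n_S(t)\,dt/t$, and the interval $[r,r+2]$ contributes at most $Cr$. ∎

We also need the following counting theorem of Warren [14] and Pollack and Roy [15].

**Theorem 2 (Sign patterns, [16, Thm. 6.2.1]).** *Let $f_1,\dots,f_Q$ be real polynomials of degree at most $d\geq1$ in $q$ variables, where $Q\ge q\ge2$. As $u$ ranges over $\mathbb R^q$, the vector $(\operatorname{sign}f_i(u))_i\in\{-1,0,1\}^Q$ takes at most $(50dQ/q)^q$ values.*

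### B. Proof of Theorem 1, Statement a)

Take $\beta=1/2-\alpha$. Since $n_S(t)\le2\alpha\pi t^2+2D$, the right-hand side of (8) is at most $-\beta\pi r^2/2+Cr$. The left-hand side is nonnegative. Decay is therefore impossible once $r$ exceeds a constant. Lemma 2 applies with all $r_\zeta$ equal to one constant, and $K_0$ is bounded. ∎

### C. Proof of Theorem 1, Statement b)

Put

$$
\theta\triangleq2N-(2N+s)\alpha>0,\qquad\beta\triangleq\frac\theta{24N},\qquad\gamma\triangleq\frac\theta{2\log(1/\beta)}.
$$

The main step is the following lemma.

**Lemma 4.** *There are constants $c,r_1>0$ with the following property. Let $\mu$ be a random system with parameter $b$, let $\zeta\in\mathbb C$, and let $r\ge r_1$. Then there is an event $\mathcal B(\zeta,r)$ of probability at most $e^{-cr^4}$ outside of which the following holds. If $z_0\in B(\zeta,1)$, $\mu'$ is a system supported in $G$, and both supports are sparse at $z_0$, then $M_\zeta$ does not decay at $(z_0,r)$.*

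*Proof.* Throughout, $r$ is sufficiently large. We may assume that the support $\Lambda$ of $\mu$ is sparse at some point of $B(\zeta,1)$, as otherwise there is nothing to prove. Then $\Lambda\cap B(\zeta,r+1)$ has at most $Cr^2$ points. Outside an event of probability at most $Cr^2e^{-r^4/b}$,

$$
|\xi_\lambda|\le r^4\qquad\text{for all }\lambda\in\Lambda\cap B(\zeta,r+1). \tag{10}
$$

Assume (10), and suppose that decay occurs for some $\mu'$ and $z_0$ as in the statement. We show that the weights then lie in a set of small probability that does not depend on $\mu'$ or $z_0$.

Split $S$ into

$$
S_0\triangleq S\setminus\operatorname{supp}\mu'\subseteq\Lambda,\qquad S_1\triangleq S\cap\operatorname{supp}\mu'\subseteq G.
$$

Let $n_0(t)$ and $n_1(t)$ count their points in $B(z_0,t)$. At $\lambda\in S_0$, the residue of $M_\zeta$ is $a_\lambda k(\lambda,\zeta)\xi_\lambda$. We use the notation of Lemma 3.

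*Step 1: A disc with a deficit of parameters.* Sparseness gives

$$
\int_1^r\frac{n_1(t)}t\,dt\le\alpha\frac{\pi r^2}2+D\log r.
$$

Since $n_0(t)\le\pi t^2+D$ and $\beta^2+1-(1-\beta)^4\le5\beta$, we also have

$$
\int_1^r\frac{n_0(t)}t\,dt-\int_{\beta r}^{(1-\beta)r}\frac{n_0((1-\beta)t)}t\,dt\le5\beta\frac{\pi r^2}2+D\log r.
$$

Combining these bounds with (8), where $n_S=n_0+n_1$, we obtain

$$
\int_{\beta r}^{(1-\beta)r}\Big[2\sum_{j=1}^Nm_j(t)+s\,n_1(t)-2N\,n_0((1-\beta)t)\Big]\frac{dt}t\le(12N\beta-\theta)\frac{\pi r^2}2+Cr\le-\frac{\theta r^2}2.
$$

The interval of integration has measure less than $\log(1/\beta)$ with respect to $dt/t$. Hence there is $t\in[\beta r,(1-\beta)r]$ such that

$$
2\sum_jm_j(t)+s\,n_1(t)\le2Nn-\gamma r^2, \tag{11}
$$

where $I\triangleq S_0\cap B(z_0,(1-\beta)t)$ and $n\triangleq\#I\le Cr^2$. We fix this $t$. In particular, $m_j(t)\le Cr^2$.

*Step 2: A rational model for the residues.* Write $U_j=Z_jV_j$, where $Z_j$ is the monic polynomial whose zeros are those of $U_j$ in $B(z_0,t)$. We have $|Z_j|\ge1$ on $|z-z_0|=r$, and $|Z_j(z_0)|\le r^{m_j(t)}$. By (9) and the maximum principle,

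$$
\max_{B(z_0,r)}|V_j|\le e^{Cr^2\log r}|V_j(z_0)|.
$$

Since $V_j$ has no zeros in $B(z_0,t)$, the function

$$
h_j(z)\triangleq\log\frac{V_j(z)}{V_j(z_0)}-\sum_{\substack{w\in S\\ t<|w-z_0|\le r+1}}\log\Big(1-\frac{z-z_0}{w-z_0}\Big)
$$

is holomorphic there, with all logarithms chosen to vanish at $z_0$. On $B(z_0,(1-\beta/2)t)$, the Borel-Carathéodory inequality bounds the first term by $Cr^2\log r$. Each of the at most $Cr^2$ other terms is bounded there by $\log(2/\beta)$. Thus $|h_j|\le r^3$ on that disc. By construction,

$$
\ell_j(M_\zeta(z))=\frac{P_j(z)\,e^{h_j(z)}}{\prod_{w\in S\cap B(z_0,t)}(z-w)}\qquad\text{on }B(z_0,t), \tag{12}
$$

where $P_j$ is a constant multiple of $Z_j$.

Let $\tilde h_j$ be the Taylor polynomial of $h_j$ at $z_0$ of degree $d\triangleq\lfloor\gamma r^2/(8N)\rfloor$. As $(1-\beta)/(1-\beta/2)\le1-\beta/2$, Cauchy's estimates give

$$
|h_j-\tilde h_j|\le\frac{2r^3}\beta\,e^{-\beta\gamma r^2/(16N)}\qquad\text{on }B(z_0,(1-\beta)t).
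$$

Let $J\triangleq\lceil r^4\rceil$ and $E(u)\triangleq\sum_{l<J}u^l/l!$. For $|u|\le r^3+1$,

$$
|E(u)e^{-u}-1|\le e^{2|u|}(e|u|/J)^J\le e^{-r^4}.
$$

With $\varepsilon\triangleq e^{-\beta\gamma r^2/(20N)}$, it follows that $|E(\tilde h_j)e^{-h_j}-1|\le\varepsilon r^{-5}$ on $I$. Taking residues in (12) and using (10), we find, for all $j$ and all $\lambda\in I$,

$$
|\ell_j(\xi_\lambda)-R_{j,\lambda}|\le\varepsilon,\qquad R_{j,\lambda}\triangleq\frac{P_j(\lambda)\,E(\tilde h_j(\lambda))}{a_\lambda k(\lambda,\zeta)\prod_{w\in S\cap B(z_0,t),\,w\ne\lambda}(\lambda-w)}. \tag{13}
$$

*Step 3: Counting.* Call the following discrete data the *type* of the model:

- the index $j_0$ and the integers $m_1(t),\dots,m_N(t),n_1(t)$;
- the subsets $I$ and $S_0\cap B(z_0,t)$ of $\Lambda\cap B(\zeta,r+1)$;
- for each point of $S_1\cap B(z_0,t)$, the connected component of $G$ that contains it.

At most $Cr^2$ components of $G$ meet $B(\zeta,r+1)$. Hence there are at most $e^{Cr^2\log r}$ types.

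Fix a type satisfying (11). The vector $R=(R_{j,\lambda})\in\mathbb R^{2Nn}$ then depends only on the coefficients of the $P_j$ and the $\tilde h_j$, written in powers of $z$, and on $s$ real coordinates for each point of $S_1\cap B(z_0,t)$. In particular, $z_0$ and $t$ no longer appear. By (11), the number of real parameters is

$$
q=2\sum_j(m_j(t)+1)+2N(d+1)+s\,n_1(t)\le2Nn-\gamma r^2/2. \tag{14}
$$

Each real coordinate of $R$ is a quotient $A_i/B_i$ of real polynomials of degree at most $r^5$ in these parameters. Here $B_i$ is the squared modulus of the denominator in (13), which is positive at the parameter values that occur. By (10) and (13), these values satisfy $R\in[-3r^4,3r^4]^{2Nn}$.

Partition $\mathbb R^{2Nn}$ into half-open cubes of side $\varepsilon$ with vertices in $\varepsilon\mathbb Z^{2Nn}$. The cube containing $R$ is determined by the signs of the polynomials $A_i-l\varepsilon B_i$, where $l\in\mathbb Z$ and $|l|\le3r^4/\varepsilon+1$. Their number lies between $q$ and $r^7/\varepsilon$. By Theorem 2, $R$ belongs to one of at most $(r^{13}/\varepsilon)^q$ cubes, and this list of cubes depends only on the type.

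By (13), the vector $(\ell_j(\xi_\lambda))_{j,\,\lambda\in I}$ lies in one of the concentric cubes of side $3\varepsilon$. The map $(\ell_1,\dots,\ell_N)$ has real determinant $4^{1-N}$, so this vector has a probability density bounded by $(4^Nb)^n$. By (14), the probability that it lies in one of these cubes is at most

$$
(r^{13}/\varepsilon)^q\,(4^Nb)^n\,(3\varepsilon)^{2Nn}\le e^{Cr^2\log r}\varepsilon^{\gamma r^2/2}=\exp\Big(Cr^2\log r-\frac{\beta\gamma^2r^4}{40N}\Big).
$$

Let $\mathcal B(\zeta,r)$ be the union of these events over all types satisfying (11), together with the event that (10) fails. Its probability is at most $e^{-cr^4}$. ∎

Now let $\mu\in\mathscr H_{\alpha,D}(G)$ be a random system. For $\zeta\in\mathbb Z+i\mathbb Z$, let $r_\zeta$ be the least integer $r\ge\max\{r_0,r_1\}$ for which $\mathcal B(\zeta,r)$ does not occur. Then $\mathbb P(r_\zeta>u)\le Ce^{-cu^4}$ for all $u\ge0$. For $T\ge1$, a union bound gives

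$$
\mathbb P(K_0(z)>T)\le\sum_\zeta Ce^{-c(\log T+|\zeta-z|/2)^2}\le Ce^{-c(\log T)^2}.
$$

Since $K_0(z)\le e^{|z|/2}K_0(0)$, the function $K_0$ is almost surely finite everywhere. On this event, the hypothesis of Lemma 2 holds for every $\mu'\in\mathscr H_{\alpha,D}(G)$ with the same radii $r_\zeta$. This proves (2)–(5) with $K=CK_0$. ∎

### D. Proof of Theorem 1, Statement c)

We compare the number of distinguishable systems with a covering number for their responses. The argument is of rate-distortion type, as in [11], and counts dimensions with a concentration operator, as in Landau's method [17].

For every finite $\rho\le\rho_G$, the set $G$ contains a separated set $\Gamma_\rho$ that is a bounded displacement of a lattice of density $\rho$. If $s\ge1$, take a lattice in $G$. If $G=\mathbb Zv_1+\mathbb Zv_2$, take $\{\lfloor j\rho_G/\rho\rfloor v_1+lv_2:j,l\in\mathbb Z\}$.

Fix $\rho$ with $\alpha^*<\rho<\min\{\alpha,\rho_G\}$, and fix $\sigma\le1/2$ such that $\Gamma_\rho$ is $3\sigma$-separated. If the points of $\Gamma_\rho$ are moved within $G$ by at most $\sigma$, every disc of radius $t$ contains at most $\rho\pi(t+C)^2$ of them. For $D$ large, all such sets are sparse at every point. Choose $\kappa\in(0,1/10)$ so small that

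$$
(2N+s)(1-9\kappa)>\frac{2N}{(1-\kappa)\rho}. \tag{15}
$$

*A finite random model.* Let $\Delta>0$ be small, and choose a $\Delta$-separated set $X\subseteq G\cap B(0,\sigma)$ with at least $c\Delta^{-s}$ points. For large $L$, let $n\triangleq\#(\Gamma_\rho\cap B(0,L))\sim\rho\pi L^2$, and put

$$
\mu\triangleq\sum_{\lambda\in\Gamma_\rho\cap B(0,L)}\xi_\lambda\delta_{\lambda+u_\lambda}.
$$

Here all variables are independent, $u_\lambda$ is uniform on $X$, and $\xi_\lambda$ is uniform on $\{v\in\mathbb C^N:1\le|v|\le2\}$. Conditionally on the $u_\lambda$, this is a random system in $\mathscr H_{\alpha,D}(G)$ whose parameter $b$ depends only on $N$.

Suppose that $x$ identifies the finitely supported systems of the class almost surely. We may assume $\|x\|_{L^2}=1$. Choose $T$ with $\psi(T)\le\kappa$. This $T$ does not depend on $\Delta$ or $L$.

By separation, there is $c_0>0$, independent of $\Delta$ and $L$, such that any two realizations $\mu,\mu'$ of the model satisfy

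$$
e_{\lambda+u_\lambda}(\mu-\mu')<c_0\Delta\quad\Longrightarrow\quad u_\lambda=u'_\lambda\ \text{ and }\ |\xi_\lambda-\xi'_\lambda|<\Delta. \tag{16}
$$

Set $\varepsilon\triangleq c_0\Delta\sqrt\kappa/(5T)$ and $y\triangleq\mathcal H_\mu x$.

*Covering the responses.* The operator

$$
\mathcal A\triangleq\int_{B(0,L+\sqrt L)}\langle\cdot,\mathcal W_zg\rangle\,\mathcal W_zg\,dz
$$

satisfies $0\le\mathcal A\le\mathcal I$ and has trace $\pi(L+\sqrt L)^2$. Let $\mathcal P$ be its spectral projection for $[1-\kappa,1]$. Then $\mathcal P$ has rank $m\le\pi(L+\sqrt L)^2/(1-\kappa)$, and $\mathcal I-\mathcal P\le(\mathcal I-\mathcal A)/\kappa$. Uniformly for $|w|\le L+1$,

$$
\|(\mathcal I-\mathcal P)\mathcal W_wx\|_{L^2}^2\le\frac1\kappa\int_{|z|>\sqrt L-1}|\langle x,\mathcal W_zg\rangle|^2\,dz\longrightarrow0\qquad(L\to\infty).
$$

We apply $\mathcal P$ to each of the $N$ outputs. The $\xi_\lambda$ are independent and centered, so $\mathbb E\|y\|^2\le4n$ and $\mathbb E\|y-\mathcal Py\|^2=o(n)$. The expected number of indices with $K(\lambda+u_\lambda)>T$ is at most $\kappa n$. For large $L$, Markov's inequality shows that the following event $\mathcal E$ has probability at least $1/2$:

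- $\|y\|\le6\sqrt n$ and $\|y-\mathcal Py\|\le\varepsilon\sqrt n$;
- $K(\lambda+u_\lambda)\le T$ for at least $(1-8\kappa)n$ indices $\lambda$;
- (2) holds for all finitely supported $\mu'$ in the class.

The ball of radius $6\sqrt n$ in $\mathbb C^{Nm}$ can be covered by at most $(13/\varepsilon)^{2Nm}$ balls of radius $\varepsilon\sqrt n$. For each ball that contains $\mathcal Py$ for some outcome in $\mathcal E$, fix one such outcome as its representative.

*Counting the systems.* Every $\mu$ in $\mathcal E$ has a representative $\mu'$ with $\|\mathcal H_\mu x-\mathcal H_{\mu'}x\|\le4\varepsilon\sqrt n$. By (2),

$$
\sum_{\lambda:\,K(\lambda+u_\lambda)\le T}e_{\lambda+u_\lambda}(\mu-\mu')^2\le16T^2\varepsilon^2n<(c_0\Delta)^2\kappa n.
$$

The conclusion of (16) therefore holds for at least $(1-9\kappa)n$ indices. For a fixed $\mu'$, it holds at each index independently, with probability at most $C\Delta^{2N+s}$, which is less than $1$ for small $\Delta$. A union bound over representatives and index sets gives

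$$
\frac12\le(13/\varepsilon)^{2Nm}\,2^n\,(C\Delta^{2N+s})^{(1-9\kappa)n}.
$$

Taking $n$-th roots and letting $L\to\infty$, we get

$$
1\le C'\,\Delta^{(2N+s)(1-9\kappa)-2N/((1-\kappa)\rho)},
$$

where $C'$ does not depend on $\Delta$. By (15), this is false for small $\Delta$. ∎

## V. Consequences for identification

### A. Noisy measurements

Suppose that $\mathcal H_\mu g$ is observed in noise whose matched filter output is bounded by $\epsilon$. Any $\mu'\in\mathscr H_{\alpha,D}(G)$ that is consistent with the observation at this noise level has $Y^*\le2\epsilon$. In case a) or b) of Theorem 1, (4) then gives $e_\lambda(\mu-\mu')\le2K(\lambda)\epsilon$. We do not address how to compute such a $\mu'$ efficiently.

For isolated scatterers off a lattice, both the positions and the weights are recovered at the Lipschitz rate. The corresponding result in [4, Thm. 4] gives convergence without a rate.

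**Corollary 1.** *In case a) or b) of Theorem 1, let $0<\sigma\le1$ and $0<|\lambda-\lambda'|\le\sigma/4$. Suppose that within $B(\lambda,\sigma)$ the support of $\mu$ is $\{\lambda\}$ and the support of $\mu'$ is $\{\lambda'\}$. Then*

$$
\big|\mu_\lambda-e^{\pi i\operatorname{Im}(\lambda'\bar\lambda)}\mu'_{\lambda'}\big|+\big(|\mu_\lambda|+|\mu'_{\lambda'}|\big)|\lambda-\lambda'|\le C_\sigma K(\lambda)Y^*(\lambda).
$$

*Proof.* The functions $K_0$ and $Y^*$ vary by bounded factors on $B(\lambda,1)$. The bound for the second term thus follows from (4) at $\lambda$ and at $\lambda'$.

On the circle $|z-\lambda|=\sigma/2$, we have $\Pi\ge c_\sigma$. Lemmas 1 and 2 give $|M_\lambda|\le C_\sigma K(\lambda)Y^*(\lambda)$ there. By the residue theorem, $|\mu_\lambda-k(\lambda',\lambda)\mu'_{\lambda'}|$ obeys the same bound. Finally, $|k(\lambda',\lambda)-e^{\pi i\operatorname{Im}(\lambda'\bar\lambda)}|\le C|\lambda-\lambda'|$. ∎

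For the Gaussian probing signal, the tail in (3) has the right order.

**Proposition 2.** *Let $1/2<\alpha<\alpha^*$, $\rho_G>1$, and let $D$ be sufficiently large. There is a random system in $\mathscr H_{\alpha,D}(G)$ with independent standard Gaussian weights and the following property. Every random function $K$ for which (2) holds almost surely, with $x=g$ and for all $\mu'$ in the class, satisfies*

$$
\sup_z\mathbb P(K(z)>T)\ge e^{-C(\log T)^2}\qquad\text{for all large }T.
$$

*Proof.* Take $1<\rho<\min\{2\alpha,\rho_G\}$. Split $\Gamma_\rho$ into sets $\Lambda$ and $\Lambda'$ along the cosets of an index-two sublattice of the underlying lattice. In a convex set of diameter at most $2t$, each of them has $\rho/2$ points per unit area, up to an error $O(t+1)$. For $D$ large, $\Lambda$ and all the sets $(\Lambda\setminus B(0,r))\cup(\Lambda'\cap B(0,r))$ are therefore sparse at every point. Let $\mu=\sum_{\lambda\in\Lambda}\xi_\lambda\delta_\lambda$.

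Let $n=\#(\Gamma_\rho\cap B(0,r))\sim\rho\pi r^2$. Choose scalars $f_w$ on these $n$ points, with $\max|f_w|=|f_{w_0}|=1$, such that $\sum f_w\mathcal W_wg$ is orthogonal to the first $n-1$ Hermite functions. The squared moduli of the Hermite coefficients of $\mathcal W_wg$ form the Poisson distribution with mean $\pi|w|^2\le\pi r^2$. Since $\rho>1$, the Poisson tail bound gives $\|\sum f_w\mathcal W_wg\|_{L^2}\le e^{-cr^2}$ for large $r$.

Fix a unit vector $v\in\mathbb C^N$. With probability at least $e^{-Cr^4}$, we have $|\xi_w-f_wv|\le e^{-r^2}$ for all $w\in\Lambda\cap B(0,r)$. Let $\mu'$ equal $\mu$ outside $B(0,r)$ and equal $-\sum_{w\in\Lambda'\cap B(0,r)}f_wv\,\delta_w$ inside. On this event, $\|\mathcal H_\mu g-\mathcal H_{\mu'}g\|_{L^2}\le e^{-cr^2}$, whereas $e_{w_0}(\mu-\mu')\ge c$. Hence $K(w_0)\ge ce^{cr^2}$. Take $r^2$ to be a large multiple of $\log T$. ∎

### B. Supports without a uniform density bound

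Uniqueness requires only a bound on the asymptotic density

$$
\bar d(\mu)\triangleq\limsup_{t\to\infty}\frac{\#(\operatorname{supp}\mu\cap B(0,t))}{\pi t^2},
$$

which never exceeds the upper Beurling density of the support.

**Theorem 3 (Uniqueness).**

*a) Two systems with $\bar d<1/2$ and the same response to $g$ are equal.*

*b) Let $\mu$ be a random system supported in $G$ with $\bar d(\mu)<\alpha^*$. Almost surely, $\mu$ is the only system supported in $G$ with $\bar d<\alpha^*$ whose response to $g$ is $\mathcal H_\mu g$.*

*Proof.* Suppose that $\mu'\ne\mu$ satisfies the hypotheses and has the same response. There are a rational $\alpha$ below the relevant threshold and an integer $D$ such that both supports are sparse at every point of $B(0,1)$. Since $M_0\not\equiv0$, there is $z_0\in B(0,1)$ with $\Phi_0(z_0)>0$.

As $Y=0$, Lemma 1 gives $\Phi_0(z)=e^{-\pi|z|^2/2}F(z)$, and $F$ grows at most polynomially. For every $\beta$, the function $M_0$ therefore decays at $(z_0,r)$ for all large $r$. In case a), this contradicts Section IV-B. In case b), it forces $\mathcal B(0,r)$ to occur for all large integers $r$. By Lemma 4, this has probability zero for each of the countably many pairs $(\alpha,D)$. ∎

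In particular, in the lattice classes of [3], defined by $D^+(\operatorname{supp}\mu)\le\alpha$, a random system is almost surely determined by its response to $g$ for every $\alpha<1$.

Theorem 3 also applies to a planar Poisson field of scatterers with independent standard Gaussian weights, by conditioning on the support. Such a field is not separated and has infinite upper Beurling density. If its intensity is less than $N/(N+1)$, it is nevertheless almost surely the only system with $\bar d<N/(N+1)$ that produces its response to $g$.
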